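# Kernel-based Learning Beyond the Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp rates for kernel methods with a general convex loss are usually derived by approximating the risk with a quadratic. We prove a bias–variance inequality that needs no such approximation. The bias is that of ridge regression. The variance at an input is replaced by the squared error of a one-dimensional location problem whose sample size is, up to a logarithm, the reciprocal of the leverage. The inequality holds for every bounded kernel, every convex Lipschitz loss and every noise distribution, and it is attained by an estimator with no regularization parameter. A companion inequality bounds the excess risk of the Tikhonov estimator. These results give the minimax rate, up to a logarithm, under source, capacity and sup-norm conditions for every growth exponent of the risk. When the risk is sharper than quadratic, the known rates improve by a power of the sample size, and Tikhonov regularization can be suboptimal in $L^2$ for every tuning parameter. For the hinge loss, one-shot averaging cannot match the central estimator.

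**Keywords:** Divide-and-conquer; Hinge loss; Leverage score; Minimax rate; Quantile regression.

## 1. Introduction

The error of ridge regression in a reproducing kernel Hilbert space (RKHS) is described by two quantities. For regularization parameter $\mu$ and sample size $N$, they are a squared bias $B(\mu)$ and a variance $N^{-1}\sum_i\sigma^2h_i$, where the $h_i$ are the ridge leverage scores. Optimal rates follow by bounding each of them (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). The same decomposition explains why averaging estimators from disjoint subsamples can cost nothing in rate (Zhang et al., 2015).

Much less is known for other losses. Marteau-Ferey et al. (2019) treated self-concordant losses, and Kalogridis (2026) studied regularized M-estimators. Lian and Guo (2026) obtained the least-squares rate for the logistic, Huber and quantile losses, for both the central and the averaged estimator. They assume that the risk is approximately quadratic near the truth, which puts the estimator close to a weighted least-squares estimator. They observe that an explicit bias–variance decomposition seems out of reach, that all their losses share one rate, and that the hinge loss is not covered.

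The quadratic approximation fails in ordinary situations. The hinge risk has a kink at its minimum. So does the quantile risk when exact measurements are mixed with gross errors. The noise density can also vanish or blow up at the quantile, and can do so differently at different inputs.

The standard tool for such cases is a variance bound (Blanchard et al., 2008; Steinwart and Christmann, 2011; Alquier et al., 2019; Schölpple et al., 2026). For a target in the RKHS and eigenvalues of order $j^{-1/p}$, it gives an excess risk of at best $N^{-1/(1+p)}$, however sharp the minimum is. Sharper minima are known to help in fixed dimension (Knight, 1998) and in deterministic inverse problems (Hohage and Werner, 2014). To our knowledge, the optimal rates for kernel learning have not been determined in this regime.

In this work we extend the least-squares bound to general convex losses. Let $\omega_x(z)$ be the distance from the truth within which the conditional risk at $x$ has average slope less than $z$. We construct an estimator satisfying

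$$
\frac1N\sum_{i=1}^N(\widehat f-f_0)^2(x_i)\ \lesssim\ \min_\mu\Big\{B_N(\mu)+\frac1N\sum_{i=1}^N\omega_{x_i}^2\big(C\sigma\sqrt{h_i\log N}\big)\Big\},\tag{1}
$$

where $B_N$ is the empirical ridge bias. For least squares $\omega_x(z)=2z$, and (1) is the classical bound up to a logarithm. In general, (1) says that any kernel does as well as a local method using about $1/(h_i\log N)$ observations near $x_i$. No curvature, density or entropy condition is imposed, and the estimator does not know $\omega_x$. Our other contributions are the following.

- If the conditional risk grows at least like $|t|^{1+\gamma}$, the minimax squared error is $N^{-(1+2r)/\nu}$ up to a logarithmic factor, where
$$\nu=\gamma(1+2r)+p+(1-\gamma)_+(s-p).$$
Here $r$, $p$ and $s$ are the source, capacity and sup-norm exponents. The case $\gamma=1$ is the least-squares rate, and $\gamma=0$ is the rate for noiseless data.
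- We prove a general excess risk bound for the usual Tikhonov estimator. It is minimax optimal over an RKHS ball, up to a logarithm when $\gamma=0$, and it improves the variance-bound rate for every $\gamma<1$. In $L^2$, the same estimator can lose a power of $N$.
- The distributed theory of Lian and Guo (2026) cannot be extended to the hinge loss.

Minimizing a norm under multiscale residual constraints is an established idea on Euclidean domains (Davies and Kovac, 2001; Grasmair et al., 2018), as are multiscale sign tests (Dümbgen and Johns, 2004). An abstract RKHS has no intervals on which to test. We use half-spaces in a whitened feature space, somewhat as in regression depth (Rousseeuw and Hubert, 1999), and weight the observations by the square roots of their leverages. The half-spaces are counted by a multiscale version of the mistake-bound argument of Zhang (2002). Our analysis of the Tikhonov estimator combines an offset Rademacher process (Liang et al., 2015) with a duality step related to Talagrand (1990).

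Section 2 defines the estimators and lists the assumptions. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their limits. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Notation:** $\|\cdot\|_{\mathcal H}$ is the RKHS norm, $\|\cdot\|$ is the $L^2(\rho_x)$ norm for the input distribution $\rho_x$, and $\|\cdot\|_N$ is its empirical version. We write $P$ and $P_N$ for the population and empirical measures, $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on the sample size.

## 2. Learning with a convex loss in the RKHS

Let $\mathcal H$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$, and write $K_x=K(x,\cdot)$. We observe an i.i.d. sample $(x_i,y_i)$, $i=1,\dots,N$. Put $\mathcal L=E[K_x\otimes K_x]$, so that $\|g\|^2=\langle g,\mathcal Lg\rangle_{\mathcal H}$. For $\mu>0$ define

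$$
\kappa_\mu(x)=\langle K_x,(\mathcal L+\mu)^{-1}K_x\rangle_{\mathcal H},\qquad \kappa_\mu^*=\sup_x\kappa_\mu(x),\qquad d_\mu=E\kappa_\mu(x).
$$

For a target $f_0\in\mathcal H$, the ridge bias is $B(\mu)=\mu^2\langle f_0,(\mathcal L+\mu)^{-1}f_0\rangle_{\mathcal H}$. Replacing $\mathcal L$ by the empirical operator $\mathcal L_N$ gives $B_N(\mu)$.

The loss $\ell(y,z)$ is convex in $z$, with one-sided derivatives $\partial^-\ell\le\partial^+\ell$. Define

$$
\Phi_x(t)=E[\ell(y,f_0(x)+t)-\ell(y,f_0(x))\mid x],\qquad
\omega_x(z)=\sup\{|t|:\Phi_x(t)<z|t|\},
$$

with $\sup\emptyset=0$. The excess risk is $\mathcal E(f)=E\Phi_x(f(x)-f_0(x))$. With $k$ observations at a single input, slopes are known to within about $k^{-1/2}$. Thus $\omega_x(k^{-1/2})$ is the natural error scale for the location problem at $x$.

We use the following assumptions.

**(A1)** One of the following holds.

(i) For all $x,z$, the variables $\partial^\pm\ell(y,z)-E[\partial^\pm\ell(y,z)\mid x]$ are sub-Gaussian given $x$, with variance proxy $\sigma^2$.

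(ii) $|\partial^\pm\ell|\le1$. This implies (i) with $\sigma=1$.

**(A2)** The function $f_0$ is integrable and minimizes the conditional risk, that is, $\Phi_x\ge0$.

**(A3)** (Source condition) $f_0=\mathcal L^rg_0$ with $\|g_0\|_{\mathcal H}\le1$ and $r\in[0,1/2]$.

**(A4)** (Capacity and sup-norm conditions) $d_\mu\le C\mu^{-p}$ and $\kappa^*_\mu\le C\mu^{-s}$ for $\mu\le1$, where $0<p\le s\le1$ and $p<1$.

**(A5)** (Growth condition) $\Phi_x(t)\ge c_0|t|^{1+\gamma}$ for all $x$ and $|t|\le1$, where $\gamma\ge0$ and $c_0>0$.

Assumptions (A3)–(A5) serve only to turn the general inequalities into rates. The first part of (A4) holds when the eigenvalues of $\mathcal L$ are $O(j^{-1/p})$. The second always holds with $s=1$, and it follows from the inequality $\|g\|_\infty\le C\|g\|^{1-s}\|g\|_{\mathcal H}^s$ assumed by Lian and Guo (2026). Their logistic and quantile examples have $\gamma=1$.

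We study three estimators. The Tikhonov estimator is

$$
\widehat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1N\sum_{i=1}^N\ell(y_i,f(x_i))+\lambda\|f\|_{\mathcal H}^2 .
$$

The one-shot estimator $\bar f$ averages $m$ local estimators, computed on disjoint subsamples of size $n=N/m$.

The third estimator is new. Fix $\eta\in(0,1)$ and put

$$\Lambda=\log(32N^2/\eta),\qquad \Gamma=\{0\}\cup\{2^{-j}:0\le j<N\}.$$

Let $\mathbf K$ be the kernel matrix. For $\mu\in\Gamma$ let $H=\mathbf K(\mathbf K+N\mu I)^{-1}$, interpreted at $\mu=0$ as the projection onto the range of $\mathbf K$. Put $h_i=H_{ii}$ and $G_{ij}=H_{ij}/\sqrt{h_ih_j}$. Indices with $h_i=0$ are discarded, since every function in $\mathcal H$ vanishes there. For $\alpha\in\mathbb Z^N$ define

$$
S_\alpha=\{i:(G\alpha)_i\ge2\},\qquad h(S)=\sum_{i\in S}h_i,\qquad b_\alpha=\sigma\sqrt{2\Lambda|\alpha|_1h(S_\alpha)} .
$$

Let $\mathcal C$ be the set of $f\in\mathcal H$ such that, for all $\mu\in\Gamma$ and all $\alpha$,

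$$
\sum_{i\in S_\alpha}\sqrt{h_i}\,\partial^-\ell(y_i,f(x_i))\le b_\alpha,\qquad
\sum_{i\in S_\alpha}\sqrt{h_i}\,\partial^+\ell(y_i,f(x_i))\ge-b_\alpha.\tag{2}
$$

The *multiscale estimator* $\widehat f$ is an element of $\mathcal C$ of least RKHS norm, and is zero if $\mathcal C$ is empty. The minimum is attained because (2) defines a closed set of vectors $(f(x_i))_i$. The construction uses only the data, the kernel, the loss, $\sigma$ and $\eta$.

**Proposition 1** *Assume (A2).*

*(a) For $\ell=(y-z)^2/2$, we have $\omega_x(z)=2z$.*

*(b) For the $\tau$-quantile loss, let $Q_x$ be the conditional quantile function. If $0<2z<\min(\tau,1-\tau)$, then $\omega_x(z)\le2\max_\pm|Q_x(\tau\pm2z)-f_0(x)|$.*

*(c) For the hinge loss, let $\vartheta(x)=P(y=1\mid x)$ and suppose*

$$\min\{\vartheta,\,1-\vartheta,\,|2\vartheta-1|\}\ge c_0.\tag{3}$$

*Then $f_0=\operatorname{sign}(2\vartheta-1)$ and $c_0|t|\le\Phi_x(t)\le|t|$, so (A5) holds with $\gamma=0$.*

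*(d) Under (A5), $\omega_x(z)\le(z/c_0)^{1/\gamma}$ for $z<c_0$. The right side is read as zero when $\gamma=0$.*

## 3. Main results

We begin with three lemmas. The first approximates a vector at all scales by short integer combinations. The essential point is that all scales share one complexity budget.

**Lemma 1** *Let $e_1,\dots,e_N$ be unit vectors with Gram matrix $G$, and let $|v|\le1$. There are $\alpha^k\in\mathbb Z^N$, $k\ge1$, such that*

$$
\max_i\big|\langle v,e_i\rangle-2^{-k}(G\alpha^k)_i\big|\le2^{-k}\quad\text{for all }k,\qquad \sum_{k\ge1}4^{-k}|\alpha^k|_1\le2 .
$$

**Lemma 2** *Assume (A1) and (A2). For each $\mu\in\Gamma$, let $t_{ik}\ge0$ depend only on the inputs. Given the inputs, with probability at least $1-\eta$, the function $f_0$ satisfies (2) and, for all $\mu$, $\alpha$ and $k\ge1$ and both choices of sign,*

$$
\pm\sum_{i\in S_\alpha}\sqrt{h_i}\,\big\{\partial^\pm\Phi_{x_i}(\pm t_{ik})-\partial^\pm\ell(y_i,f_0(x_i)\pm t_{ik})\big\}\le\sigma\sqrt{2(\Lambda|\alpha|_1+k)h(S_\alpha)} .
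$$

The third lemma is standard.

**Lemma 3** *If $N\ge20\Lambda\kappa_\mu^*$, then $\mathcal L+\mu\preceq2(\mathcal L_N+\mu)$ with probability at least $1-\eta$.*

We can now state the bias–variance inequality. Put

$$
V_N(\mu)=\frac1N\sum_{i=1}^N\omega_{x_i}^2\big(100\sigma\sqrt{\Lambda h_i}\big).
$$

**Theorem 1** *Assume (A1), (A2) and $f_0\in\mathcal H$.*

*(a) Given any inputs, the following hold with probability at least $1-\eta$. The set $\mathcal C$ contains $f_0$, and for every $f\in\mathcal C$ and $\mu\in\Gamma$,*

$$
\|f-f_0\|_N^2\le\max\{\mu\|f-f_0\|_{\mathcal H}^2,\ 144V_N(\mu)\}.\tag{4}
$$

*Moreover, for every positive $\mu\in\Gamma$,*

$$
\|\widehat f-f_0\|_N^2+\mu\|\widehat f-f_0\|_{\mathcal H}^2\le16B_N(\mu)+288V_N(\mu).
$$

*(b) Let $\mu\in\Gamma$ be positive with $N\ge20\Lambda\kappa^*_\mu$. With probability at least $1-2\eta$,*

$$
\|\widehat f-f_0\|^2+\mu\|\widehat f-f_0\|_{\mathcal H}^2\le64B(\mu)+\frac{576}N\sum_{i=1}^N\omega_{x_i}^2\Big(142\sigma\sqrt{\frac{\Lambda\kappa_\mu(x_i)}N}\Big).
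$$

For the rates, write

$$p_\gamma=p+(1-\gamma)_+(s-p),\qquad \nu=\gamma(1+2r)+p_\gamma .$$

**Corollary 1** *Assume (A1)–(A5), and let $\eta$ be a fixed negative power of $N$. For large $N$, with probability at least $1-3\eta$,*

$$
\|\widehat f-f_0\|^2\lesssim(\log N/N)^{(1+2r)/\nu}.
$$

**Remark 1** The estimator adapts to $r,p,s$ and $\gamma$ simultaneously. Since $|f_0|\le1$ under (A3), the bound also holds in expectation if $\widehat f$ is clipped to $[-1,1]$ and $\eta$ is a sufficiently large negative power of $N$.

The next result concerns the estimator used in practice, and it does not require $f_0\in\mathcal H$. Let $A(\lambda)=\inf_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|_{\mathcal H}^2\}$.

**Theorem 2** *Assume (A1)(ii) and (A2). Let $\mu\in(0,1]$ satisfy $N\ge\kappa_\mu^*\log(16/\mu)$, and put $z(x)=8\sqrt{\kappa_\mu(x)\log(16/\mu)/N}$. For every $\lambda>0$,*

$$
E\big[\mathcal E(\widehat f_\lambda)+\lambda\|\widehat f_\lambda\|_{\mathcal H}^2\big]\le2A(\lambda)+E\big[z(x)\,\omega_x(z(x))\big]+\frac{16\,\mu\,d_\mu}{\lambda N}.
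$$

Here $\mu$ appears only in the bound. For a quadratic risk one would take $\mu\asymp\lambda$. The gain for sharper risks comes from taking $\mu$ much smaller than $\lambda$.

**Corollary 2** *Assume (A1)(ii), (A2), (A4), (A5) and $f_0\in\mathcal H$. Put*

$$\beta=\frac12+\frac{1-p}{2(\gamma+p_\gamma)} .$$

*If $\gamma>0$ and $\lambda\asymp N^{-\beta}$, then $E\mathcal E(\widehat f_\lambda)\lesssim N^{-\beta}$. If $\gamma=0$, the same holds with $N^{-\beta}(\log N)^{(1-p)/(2s)}$ in both places.*

**Remark 2** For quantiles of type $1+\gamma$, uniformly in $x$, the exponent of Steinwart and Christmann (2011) is

$$\min\Big\{\frac1{1+p},\ \frac{1+\gamma}{2(\gamma+p)}\Big\}.$$

This equals $\beta$ for $\gamma\ge1$. For every $\gamma<1$ it is strictly smaller than $\beta$. This is so even when $s=1$, that is, without any sup-norm assumption.

Neither of our exponents can be improved.

**Theorem 3** *Consider the $\tau$-quantile loss. Fix $r,p,s,\gamma$ and a sufficiently small $c_0$. There are a kernel and an input distribution satisfying (A4) for which*

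$$
\inf_{\widetilde f}\sup E\|\widetilde f-f_0\|^2\gtrsim N^{-(1+2r)/\nu},\qquad\text{and, if }r=0,\qquad \inf_{\widetilde f}\sup E\mathcal E(\widetilde f)\gtrsim N^{-\beta}.
$$

*The infima are over all estimators, and the suprema are over conditional distributions satisfying (A2), (A3) and (A5). If $p=s$ or $\gamma\ge1$, a periodic Sobolev kernel with uniform inputs has this property.*

Tikhonov regularization is therefore optimal for the excess risk over an RKHS ball. It cannot, however, replace the multiscale estimator in Corollary 1.

**Theorem 4** *In the setting of Theorem 3, let $\tau=1/2$, $r=0$, $0<\gamma<1$ and $p<s$. There are $\epsilon,c>0$ such that, for every large $N$, some distribution in the class satisfies*

$$
P\Big(\inf_{\lambda>0}\|\widehat f_\lambda-f_0\|^2\ge N^{-1/\nu+\epsilon}\Big)\ge c .
$$

We finally return to distributed learning. Averaging reduces a standard deviation only by the factor $\sqrt m$, and the new rates can improve faster than that.

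**Corollary 3**

*(a) In the setting of Theorem 3, let $a=(1+2r)/\nu$. For arbitrary local estimators,*

$$\sup E\|\bar f-f_0\|^2\gtrsim m^{a-1}N^{-a}.$$

*Thus, if $a>1$, averaging over polynomially many machines is polynomially suboptimal.*

*(b) For the hinge loss, take any kernel and distribution satisfying (3), (A4) and $f_0\in\mathcal H$. Let $e(n,m)=\inf_{\lambda>0}E\mathcal E(\bar f)$, where the local estimators are Tikhonov estimators with parameter $\lambda$. For every $m\ge2$,*

$$
\limsup_{n\to\infty}\frac{e(n,m)}{e(nm,1)}\ge\frac{c_0}4\,m^{(1-p)/(2s)} .
$$

**Remark 3** Part (b) holds for every distribution in its class. It shows that the averaged support vector machine does not stay within a constant factor of the central one over any range $m\le m_n$ with $m_n\to\infty$.

## 4. Numerical values of the rates

Table 1 evaluates the exponents for the second-order Sobolev kernel with uniform inputs, which Lian and Guo (2026) used in their experiments. Here $p=s=1/4$, and we take $r=0$. The entries come from the formulas above, not from simulation.

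Table 1: Exponents of $1/N$, ignoring logarithms.

| $\gamma$ | $0$ | $1/4$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Excess risk, variance bound | $4/5$ | $4/5$ | $4/5$ | $4/5$ | $2/3$ |
| Excess risk, minimax | $2$ | $5/4$ | $1$ | $4/5$ | $2/3$ |
| Squared $L^2$ error, minimax | $4$ | $2$ | $4/3$ | $4/5$ | $4/9$ |

The first column covers gross errors. Suppose that, given $x$, we have $y=f_0(x)$ with probability at least $1/2+c_0$, and that $y$ is otherwise arbitrary. The median loss then has $\gamma=0$. The same is true if exact responses have probability only $2c_0$, provided the remaining errors are equally likely to be positive and negative. For $r=0$, Corollary 1 gives the squared error $(\log N/N)^{1/s}$. This matches the leverage-based bound for uncorrupted data (Bach, 2017).

Theorem 1 also applies without power laws. For a finite-rank kernel, take $\mu=0$ in (4). The fitted values are then exact as soon as $\Phi_{x_i}(t)\ge100\sigma\sqrt{\Lambda h_i}\,|t|$ for all $i,t$. This recovery condition involves the design only through its leverages; compare the conditions of Candès and Tao (2005) and d'Orsi et al. (2021).

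As a last example, let $y=f_0(x)+b(x)\epsilon$, where $\epsilon$ is independent of $x$, has median zero, and has a density bounded below near zero. When $\Lambda\kappa^*_\mu/N$ is small, the second term in Theorem 1(b) has mean $O(\Lambda E[b^2\kappa_\mu]/N)$. No moment of $\epsilon$ and no uniform bound on $b$ is needed.

## 5. Conclusions

The bias–variance bound for ridge regression extends to general convex losses once the variance is replaced by the local modulus $\omega_x^2$. Different losses share the least-squares rate when their risks share quadratic growth. Sharper minima give faster rates, and both Tikhonov regularization and one-shot averaging can then lose their optimality.

The results have three limitations. The constraints (2) are not convex, and we know no polynomial-time algorithm for the multiscale estimator; Theorem 2, in contrast, concerns a convex program. The bounds in Corollary 1 and Theorem 3 differ by a logarithmic factor. Finally, Theorem 3 proves optimality over the kernels satisfying (A4), and does not assert it for each such kernel.

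## Appendix A: Proofs of the upper bounds

**Proof of Proposition 1.** In (a), $\Phi_x(t)=t^2/2$.

In (b), $\partial^+\Phi_x(t)=P(y\le f_0(x)+t\mid x)-\tau$. Put $u=Q_x(\tau+2z)-f_0(x)\ge0$. For $t\ge2u$ we have $\Phi_x(t)\ge2z(t-u)\ge zt$. Negative $t$ is treated in the same way.

In (c), suppose $\vartheta>1/2$. The slopes of $\Phi_x$ on $(-\infty,-2)$, $(-2,0)$ and $(0,\infty)$ are $-\vartheta$, $1-2\vartheta$ and $1-\vartheta$. The case $\vartheta<1/2$ is symmetric.

In (d), convexity extends (A5) to $\Phi_x(t)\ge c_0|t|\min(|t|,1)^\gamma$ for all $t$. □

**Proof of Lemma 1.** Put $\alpha^0=0$. At stage $k$, start from $\alpha=2\alpha^{k-1}$ and write $w=2^{-k}\sum_j\alpha_je_j$. Passing to a new stage does not change $w$.

While some $i$ satisfies $|\langle v-w,e_i\rangle|>2^{-k}$, add the sign of this inner product to $\alpha_i$. Each such step lowers $|v-w|^2$ by at least $2\cdot4^{-k}-4^{-k}=4^{-k}$. The stage therefore ends after a finite number $n_k$ of steps, and $\sum_kn_k4^{-k}\le1$.

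Let $\alpha^k$ be the vector at the end of stage $k$. It has the required approximation property, and $|\alpha^k|_1\le\sum_{j\le k}2^{k-j}n_j$. Hence

$$
\sum_k4^{-k}|\alpha^k|_1\le\sum_jn_j4^{-j}\sum_{k\ge j}2^{-(k-j)}\le2.\qquad\square
$$

**Proof of Lemma 2.** Convexity and dominated convergence give $E[\partial^\pm\ell(y,f_0(x)+t)\mid x]=\partial^\pm\Phi_x(t)$. By (A2), $\partial^-\Phi_x(0)\le0\le\partial^+\Phi_x(0)$.

For fixed $\mu$ and $\alpha\ne0$, each sum in question is, after centering, sub-Gaussian with variance proxy $\sigma^2h(S_\alpha)$. Each constraint in (2) therefore fails at $f_0$ with probability at most $e^{-\Lambda|\alpha|_1}$. Each of the other two inequalities fails with probability at most $e^{-\Lambda|\alpha|_1-k}$. For $\alpha=0$ the sums are empty.

At most $(2N)^j$ integer vectors have $|\alpha|_1=j$, so $\sum_{\alpha\ne0}e^{-\Lambda|\alpha|_1}\le4Ne^{-\Lambda}$. Since $\sum_{k\ge1}e^{-k}<1$ and $|\Gamma|\le2N$, the total failure probability is at most $32N^2e^{-\Lambda}=\eta$. □

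**Proof of Lemma 3.** The claim is trivial if $\mu\ge\|\mathcal L\|_{\rm op}$. Otherwise we use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Chapter 7; see Minsker, 2017, for operators). It states that independent centered self-adjoint $X_i$ with $X_i\preceq U$ and $\sum_iEX_i^2\preceq V$ satisfy

$$
P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{t^2/2}{\|V\|_{\rm op}+Ut/3}\Big)
$$

for $t\ge\|V\|_{\rm op}^{1/2}+U/3$.

Take $X_i=(\mathcal L+\mu)^{-1/2}(\mathcal L-K_{x_i}\otimes K_{x_i})(\mathcal L+\mu)^{-1/2}$, with $U=\kappa_\mu^*$, $V=N\kappa^*_\mu\mathcal L(\mathcal L+\mu)^{-1}$ and $t=N/2$. Then $\operatorname{tr}V/\|V\|_{\rm op}\le2d_\mu\le2N$. The failure probability is at most $8N\exp\{-3N/(28\kappa_\mu^*)\}\le\eta$. □

**Proof of Theorem 1.** Put $Z=100\sigma\sqrt\Lambda$. For each $\mu\in\Gamma$ with $V_N(\mu)<\infty$, define

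$$
\omega_i=\omega_{x_i}(Z\sqrt{h_i}),\qquad R_0^2=144\sum_i\omega_i^2,\qquad t_{ik}=R_02^{-k}\sqrt{h_i}.
$$

For the other values of $\mu$ there is nothing to prove. We work on the event of Lemma 2, on which $f_0\in\mathcal C$. Fix $\mu$ and $f\in\mathcal C$, and write $g=f-f_0$.

*Step 1: a representation of $g$.* The vector $(g(x_i))_i$ equals $\mathbf K^{1/2}a$ for some $a$ in the range of $\mathbf K$ with $|a|\le\|g\|_{\mathcal H}$. Put $v=(\mathbf K+N\mu I)^{1/2}a$ and $R=|v|$. Then $(g(x_i))_i=H^{1/2}v$, and

$$
\sum_ig(x_i)^2\le R^2\le\sum_ig(x_i)^2+N\mu\|g\|_{\mathcal H}^2.\tag{5}
$$

If $R\le R_0$, this gives (4). Assume from now on that $R>R_0$.

Let $e_i$ be the $i$-th column of $H^{1/2}$ divided by $\sqrt{h_i}$. These are unit vectors with Gram matrix $G$. With $u_i=\langle v/R,e_i\rangle\in[-1,1]$, we have $g(x_i)=R\sqrt{h_i}\,u_i$.

*Step 2: level sets.* Apply Lemma 1 to $v/R$, and put $S_k^\pm=S_{\pm\alpha^k}$. Then

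$$
\{i:\pm u_i\ge3\cdot2^{-k}\}\subseteq S_k^\pm\subseteq\{i:\pm u_i\ge2^{-k}\}.\tag{6}
$$

Let $M=\sum_{k\ge1}4^{-k}\{h(S_k^+)+h(S_k^-)\}$, which is finite. If $u_i\ne0$, the first $k$ with $3\cdot2^{-k}\le|u_i|$ satisfies $2^{-k}>|u_i|/6$. The index $i$ is counted in $M$ at this level and at all later ones. Therefore

$$
M\ge\frac1{27}\sum_ih_iu_i^2=\frac1{27R^2}\sum_ig(x_i)^2.\tag{7}
$$

*Step 3: the constraints.* For $i\in S_k^+$, (6) gives $g(x_i)>t_{ik}$. By convexity,

$$\partial^-\ell(y_i,f(x_i))\ge\partial^+\ell(y_i,f_0(x_i)+t_{ik}).$$

The conditional mean of the right side is $\partial^+\Phi_{x_i}(t_{ik})$, which is nonnegative. It is at least $Z\sqrt{h_i}$ when $t_{ik}\ge\omega_i$. Indeed, $\partial^+\Phi_{x_i}(t)\ge\Phi_{x_i}(t)/t\ge Z\sqrt{h_i}$ for $t>\omega_i$, and the right derivative is right-continuous.

Combining the first constraint in (2) with Lemma 2, we obtain for $S=S_k^+$

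$$
Z\Big(h(S)-\sum_{i\in S}h_i\mathbf 1\{t_{ik}<\omega_i\}\Big)\le2\sigma\sqrt{2(\Lambda|\alpha^k|_1+k)h(S)}.\tag{8}
$$

For $i\in S_k^-$ we have $\partial^+\ell(y_i,f(x_i))\le\partial^-\ell(y_i,f_0(x_i)-t_{ik})$. The second constraint in (2) then gives (8) for $S=S_k^-$.

*Step 4: summing over scales.* If $R_0>0$, summing a geometric series gives

$$
\sum_i\sum_k4^{-k}h_i\mathbf 1\{t_{ik}<\omega_i\}\le\frac43\sum_i\frac{\omega_i^2}{R_0^2}=\frac1{108}.
$$

If $R_0=0$, the left side is zero. By Lemma 1,

$$2\sum_k4^{-k}(\Lambda|\alpha^k|_1+k)\le4\Lambda+\tfrac89\le5\Lambda .$$

Multiply (8) by $4^{-k}$ and sum over $k$ and both signs. Since $S_k^+$ and $S_k^-$ are disjoint, the Cauchy–Schwarz inequality yields

$$Z\big(M-\tfrac1{108}\big)\le2\sigma\sqrt{10\Lambda M}.$$

If $M>1/54$, the left side exceeds $ZM/2$. This forces $M<160\sigma^2\Lambda/Z^2=0.016<1/54$, a contradiction.

Hence $M\le1/54$, and (7) gives $\sum_ig(x_i)^2\le R^2/2$. By (5), $\|g\|_N^2\le\mu\|g\|_{\mathcal H}^2$. This proves (4).

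*Step 5: the bias.* Now let $g=\widehat f-f_0$ and $\mu>0$. Since $\|\widehat f\|_{\mathcal H}\le\|f_0\|_{\mathcal H}$, we have $\|g\|_{\mathcal H}^2\le-2\langle f_0,g\rangle_{\mathcal H}$. Put

$$X_N^2=\langle g,(\mathcal L_N+\mu)g\rangle_{\mathcal H},\qquad X^2=\langle g,(\mathcal L+\mu)g\rangle_{\mathcal H}.$$

The Cauchy–Schwarz inequality in each of these two norms gives

$$
\mu\|g\|_{\mathcal H}^2\le2\sqrt{B_N(\mu)}\,X_N,\qquad \mu\|g\|_{\mathcal H}^2\le2\sqrt{B(\mu)}\,X .
$$

By (4), $X_N^2\le144V_N(\mu)+2\mu\|g\|_{\mathcal H}^2$. Hence $X_N^2\le144V_N(\mu)+4\sqrt{B_N(\mu)}\,X_N$, which completes (a).

On the event of Lemma 3 we also have

$$X^2\le2X_N^2\le288V_N(\mu)+8\sqrt{B(\mu)}\,X,$$

so $X^2\le576V_N(\mu)+64B(\mu)$. On the same event,

$$h_i=N^{-1}\langle K_{x_i},(\mathcal L_N+\mu)^{-1}K_{x_i}\rangle_{\mathcal H}\le2\kappa_\mu(x_i)/N .$$

This proves (b). □

**Proof of Corollary 1.** Assumption (A3) gives $B(\mu)\le\mu^{1+2r}$. Note that $\nu\ge s$, with equality only when $\gamma=0$. Choose $\mu\in\Gamma$ of order $(\Lambda/N)^{1/\nu}$ with a sufficiently large constant. Then Theorem 1(b) applies, and every argument of $\omega_{x_i}$ in it is below $c_0$. If $\gamma=0$, the second term of the bound vanishes.

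Let $\gamma>0$. Bernstein's inequality gives $P_N\kappa_\mu\le2d_\mu+1\lesssim\mu^{-p}$ with probability at least $1-\eta$. For $\gamma\le1$ use $\kappa_\mu^{1/\gamma}\le(\kappa_\mu^*)^{1/\gamma-1}\kappa_\mu$, and for $\gamma\ge1$ use Jensen's inequality. In both cases

$$
P_N\kappa_\mu^{1/\gamma}\lesssim\mu^{-p_\gamma/\gamma},\qquad\text{and likewise}\qquad P\kappa_\mu^{1/\gamma}\lesssim\mu^{-p_\gamma/\gamma}.\tag{9}
$$

By Proposition 1(d), the second term is at most $C(\Lambda\mu^{-p_\gamma}/N)^{1/\gamma}\lesssim\mu^{1+2r}$. □

**Proof of Theorem 2.** Put $J(f)=\mathcal E(f)+\lambda\|f\|_{\mathcal H}^2$ and $\ell_f=\ell(y,f(x))-\ell(y,0)$. For any fixed $f^*\in\mathcal H$,

$$J(\widehat f_\lambda)\le J(f^*)+(P-P_N)(\ell_{\widehat f_\lambda}-\ell_{f^*}).$$

Subtract $J(\widehat f_\lambda)/2$, take expectations, and optimize over $f^*$. With independent random signs $\epsilon_i$, we obtain

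$$
\begin{aligned}
\tfrac12EJ(\widehat f_\lambda)-A(\lambda)&\le E\sup_f\big\{(P-P_N)\ell_f-\tfrac12J(f)\big\}\\
&\le E\sup_f\Big\{\frac2N\sum_i\epsilon_if(x_i)-\tfrac12J(f)\Big\}.
\end{aligned}\tag{10}
$$

The last step uses symmetrization and the contraction principle with an offset (Meir and Zhang, 2003). The latter states that, for $1$-Lipschitz functions $\phi_i$ and any functional $U$,

$$E\sup_f\Big\{U(f)+\sum_i\epsilon_i\phi_i(f(x_i))\Big\}\le E\sup_f\Big\{U(f)+\sum_i\epsilon_if(x_i)\Big\}.$$

Define the random function $F=N^{-1}\sum_i\epsilon_i(\mathcal L+\mu)^{-1}K_{x_i}$. The reproducing property gives

$$
\frac1N\sum_i\epsilon_if(x_i)=\int fF\,d\rho_x+\mu\langle f,F\rangle_{\mathcal H},\qquad \mu^2E\|F\|_{\mathcal H}^2\le\frac{\mu d_\mu}N.\tag{11}
$$

Put $u_0=\log(16/\mu)$ and $a_x=\sqrt{\kappa_\mu(x)/N}$. The variable $F(x)$ has variance at most $a_x^2$, and its summands are bounded by $\sqrt{\kappa_\mu(x)\kappa_\mu^*}/N\le a_x/\sqrt{u_0}$. By Bernstein's inequality,

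$$
P\Big(|F(x)|>a_x\Big(\sqrt{2u}+\frac u{3\sqrt{u_0}}\Big)\Big)\le2e^{-u},\qquad u>0.\tag{12}
$$

Let $\bar F(x)$ be $F(x)$ clipped at $\pm2a_x\sqrt{u_0}=\pm z(x)/4$. Taking $u=u_0+w$ in (12) gives $P(|F(x)-\bar F(x)|>2a_xw)\le2e^{-u_0-w}$. Integrating over $w$ and $x$, we get

$$E\|F-\bar F\|^2\le16e^{-u_0}d_\mu/N=\mu d_\mu/N.$$

Thus $W=\|F-\bar F\|+\mu\|F\|_{\mathcal H}$ satisfies $EW^2\le4\mu d_\mu/N$.

By (11) and $\|f\|\le\|f\|_{\mathcal H}$, the expression in the last supremum of (10) is at most

$$
2\int f_0\bar F\,d\rho_x+\frac12\int\big\{4\bar F\,(f-f_0)-\Phi_x(f-f_0)\big\}d\rho_x+\Big(2W\|f\|_{\mathcal H}-\frac\lambda2\|f\|_{\mathcal H}^2\Big).
$$

The first term does not depend on $f$ and has mean zero by symmetry. The last is at most $2W^2/\lambda$. For the middle term, the definition of $\omega_x$ gives $\zeta|t|-\Phi_x(t)\le\zeta\omega_x(\zeta)$ for all $t$ and all $\zeta\ge0$. Therefore

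$$
EJ(\widehat f_\lambda)\le2A(\lambda)+E\int4|\bar F|\,\omega_x(4|\bar F|)\,d\rho_x+\frac{16\mu d_\mu}{\lambda N}.\tag{13}
$$

The theorem follows from $4|\bar F(x)|\le z(x)$. □

**Proof of Corollary 2.** We have $A(\lambda)\le\lambda\|f_0\|_{\mathcal H}^2$. Take $\mu=N^{-1/(\gamma+p_\gamma)}$ if $\gamma>0$, and $\mu=C(\log N/N)^{1/s}$ with $C$ large if $\gamma=0$. For large $N$, Theorem 2 applies and $z(x)<c_0$.

The stated $\lambda$ has order $\sqrt{\mu^{1-p}/N}$, so the first and last terms of (13) are $O(\lambda)$. The middle term vanishes if $\gamma=0$. If $\gamma>0$, Proposition 1(d), the tail bound (12), the Cauchy–Schwarz inequality and (9) bound it by a constant times

$$
\int a_x^{1+1/\gamma}d\rho_x\le\Big(\frac{d_\mu}N\Big)^{1/2}\Big(\frac{P\kappa_\mu^{1/\gamma}}{N^{1/\gamma}}\Big)^{1/2}\lesssim\sqrt{\frac{\mu^{1-p}}N}.\qquad\square
$$

## Appendix B: Lower bounds

We use the $\tau$-quantile loss and put $c_\tau=\min(\tau,1-\tau)/8$. For a distribution function $\Psi$ of a law on $[0,1]$, let $\pi_\Psi$ be the symmetric law with $\pi_\Psi([-t,t])=\Psi(t)$.

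**Lemma 4** *Let $\varphi_1,\dots,\varphi_D$ take values in $[0,1]$ and be supported on disjoint sets of probability $w$ each, with $\|\varphi_k\|^2\ge cw$. Let $T\in(0,1]$ be such that $\Psi(T)>0$, $Nw\Psi(T)^2\le1$, and every $f_\theta=T\sum_k\theta_k\varphi_k$, $\theta\in\{\pm1\}^D$, satisfies (A3). Then there are distributions with conditional quantile $f_\theta$ and*

$$\Phi_x(t)\ge\tfrac14c_\tau|t|\,\Psi(|t|/4),\tag{14}$$

*under which every estimator satisfies*

$$\max_\theta E\|\widetilde f-f_\theta\|^2\gtrsim DwT^2,\qquad \max_\theta E\mathcal E(\widetilde f)\gtrsim DwT\Psi(T).$$

**Proof.** Put $q=c_\tau\Psi(T)$. For $x$ in the $k$-th set, write $b=T\varphi_k(x)$ and let $y$ have the law

$$
2q(\delta_b+\delta_{-b})+c_\tau\pi_\Psi+\big(\tau-2q-\tfrac{c_\tau}2-\theta_kq\big)\delta_{-2}+\big(1-\tau-2q-\tfrac{c_\tau}2+\theta_kq\big)\delta_2 .
$$

Outside these sets, use the same formula with $b=0$ and $\theta_k=1$.

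Adding the masses gives

$$P(y<\theta_kb\mid x)\le\tau-q/2,\qquad P(y\le\theta_kb\mid x)\ge\tau+q/2.$$

So the quantile is $f_\theta(x)$, and the slope of $\Phi_x$ has absolute value at least $q/2$ away from zero. For $|t|>2T$, the point $f_\theta(x)+t$ has the sign of $t$ and absolute value larger than $|t|/2$. The slope there has absolute value at least $c_\tau\Psi(|t|/2)/2$. This bound also holds for $0<|t|\le2T$, because then $q\ge c_\tau\Psi(|t|/2)$. Integrating gives (14).

Changing $\theta_k$ moves mass $2q$ between the atoms at $\pm2$, each of which has mass at least $4c_\tau$. The conditional $\chi^2$ divergence is therefore at most $2q^2/c_\tau\le\Psi(T)^2/8$. The Kullback–Leibler divergence between the two sample laws is at most $1/8$, and their total variation distance is at most $1/4$.

For any fixed function, the squared errors on the $k$-th set under the two values of $\theta_k$ add up to at least $2T^2\|\varphi_k\|^2$. The excess risks on that set add up to at least $qT\int\varphi_k\,d\rho_x\ge cqTw$. Averaging over $\theta$ and summing over $k$, as in Assouad's lemma (Tsybakov, 2009), proves both bounds. □

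**Proof of Theorem 3.** We use two kernels.

If $p=s$ or $\gamma\ge1$, take uniform inputs on the circle and

$$K(x,x')=c\sum_{j\in\mathbb Z}(1+|j|)^{-1/p}\cos(2\pi j(x-x')).$$

Then $\kappa_\mu(x)=d_\mu\lesssim\mu^{-p}$, so (A4) holds. The norm in (A3) is equivalent to the Sobolev norm of order $(1+2r)/(2p)$. Let the $\varphi_k$ be translates of one smooth bump, scaled to $D\asymp\mu^{-p}$ intervals of length $w=1/D$. Their signed sums have Sobolev norm $O(D^l)$ for each integer order $l$, and hence for each real order $l\ge0$ by interpolation. Put $s'=p$.

If $p<s$ and $\gamma<1$, let the input space have $D_j=\lceil2^{jp}\rceil$ atoms at each level $j\ge1$. Give each atom mass $w_j=c2^{-js}$, where $c$ normalizes the total. Let $K$ be diagonal, with value $2^{-j(1-s)}$ at level $j$. The eigenvalues are $\mu_j=c2^{-j}$, with multiplicities $D_j$. Hence $d_\mu\lesssim\mu^{-p}$ and

$$\kappa_\mu(x)=\frac{2^{-j(1-s)}}{\mu_j+\mu}\lesssim\mu^{-s}.$$

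Let the $\varphi_k$ be the indicators of the atoms at a level with $\mu_j\asymp\mu$. Put $s'=s$.

In both cases $D\asymp\mu^{-p}$ and $w\asymp\mu^{s'}$. Assumption (A3) holds with $T^2=c\mu^{1+2r}/(Dw)\le1$ for small $c$. Take $\Psi(t)=t^\gamma$ on $[0,1]$, with $\Psi\equiv1$ there if $\gamma=0$. Then (14) implies (A5), and

$$NwT^{2\gamma}\asymp N\mu^{s'+\gamma(1+2r+p-s')}=N\mu^\nu .$$

Choose $\mu$ to be a small multiple of $N^{-1/\nu}$. Lemma 4 gives the lower bound $DwT^2\asymp\mu^{1+2r}$ for the squared error. For $r=0$ it gives $DwT^{1+\gamma}\asymp\sqrt{\mu D/N}\asymp N^{-\beta}$ for the excess risk. □

**Remark 4** For the periodic Sobolev kernel, Theorem 1 is sharp for every noise profile $\Psi$. Consider the class defined by (A3) and (14), and let $T$ be small with $\Psi(T)>0$. Lemma 4 shows that an error of order $T$ is unavoidable when $N\Psi(T)^2\le cT^{-2p/(1+2r)}$. Conversely, (14) gives $\omega_x(z)\le4T$ for $z\le c_\tau\Psi(T)/4$. Theorem 1(b) with $\mu^{1+2r}\asymp T^2$ therefore gives error $O(T)$ when $N\Psi(T)^2\ge C\Lambda T^{-2p/(1+2r)}$.

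**Proof of Theorem 4.** Use the diagonal kernel, with additive noise of law $\pi_\Psi$ and $\Psi(t)=t^\gamma$. At a level with eigenvalue $\mu$, write $w\asymp\mu^s$, $D\asymp\mu^{-p}$ and $a^2=K(x,x)=\mu/w$.

The Tikhonov objective separates over the atoms. Its right derivative in $t=f(x)$ is

$$
U_x(t)+\frac{2\lambda t}{a^2},\qquad U_x(t)=\frac1N\sum_i\mathbf 1\{x_i=x\}\big(\mathbf 1\{y_i\le t\}-\tfrac12\big).\tag{15}
$$

Put $\mu_*=N^{-1/\nu}$. For a small $\delta>0$, choose levels with $\mu_1\asymp\mu_*N^\delta$ and $\mu_2\asymp\mu_*N^{-\delta}$, and use the subscripts 1 and 2 for them. Let $f_0$ equal $a_1$ at one atom $x'$ of the first level and zero elsewhere. Then $\|f_0\|_{\mathcal H}=1$.

*Large $\lambda$.* Since $Nw_1a_1^{2\gamma}\asymp N\mu_1^{\nu-\gamma p}\gtrsim1$, we have

$$EU_{x'}(a_1/2)^2\lesssim(w_1a_1^\gamma)^2+w_1/N\lesssim(w_1a_1^\gamma)^2 .$$

Thus $U_{x'}(a_1/2)\ge-N^\delta w_1a_1^\gamma$ with probability tending to one. On this event, (15) gives $\widehat f_\lambda(x')\le a_1/2$ for all $\lambda\ge\lambda_1:=N^\delta w_1a_1^{1+\gamma}$. The squared error is then at least $\mu_1/4$.

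*Small $\lambda$.* For small $\delta$ we have $Nw_2\to\infty$, because $\nu>s$. Put $t_2=(Nw_2)^{-1/(2\gamma)}$. At an atom of the second level, both the mean and the standard deviation of $U_x(t_2)$ are asymptotic to $\frac12\sqrt{w_2/N}$. By the central limit theorem,

$$U_x(t_2)<-\sqrt{w_2/N}=-w_2t_2^\gamma$$

with probability at least some $c>0$. With probability at least $c/2$, this happens for at least a fraction $c/2$ of the atoms at that level.

At those atoms, (15) gives $\widehat f_\lambda(x)>t_2$ for all $\lambda\le\lambda_2:=a_2^2w_2t_2^{\gamma-1}/2$. The squared error is then at least a constant times

$$D_2w_2t_2^2\asymp\mu_2(N\mu_2^\nu)^{-1/\gamma}\asymp\mu_*N^{\delta(\nu/\gamma-1)},$$

and $\nu>\gamma$.

*The two ranges overlap.* At $\delta=0$ we have $Dwt^2\asymp\mu_*\asymp wa^2$, so

$$\lambda_2/\lambda_1\asymp(a/t)^{1-\gamma}\asymp\mu_*^{-p(1-\gamma)/2}.$$

This is a positive power of $N$, and the exponent depends continuously on $\delta$. For small $\delta$ and large $N$ we therefore have $\lambda_1\le\lambda_2$, which covers every $\lambda>0$. □

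**Proof of Corollary 3.** (a) We may assume that the local estimators have finite second moments, since otherwise the risk of $\bar f$ is infinite. Apply all $m$ local rules to the same sample of size $n$, and call their average $\widetilde f$. It has the same bias as $\bar f$.

If $v_j$ is the integrated variance of the $j$-th rule, then $\bar f$ has variance $m^{-2}\sum_jv_j$, while $\widetilde f$ has variance at most $m^{-1}\sum_jv_j$. Hence

$$E\|\widetilde f-f_0\|^2\le mE\|\bar f-f_0\|^2.$$

The claim follows from Theorem 3 with sample size $n$.

(b) Let $X_1,\dots,X_m$ be i.i.d. integrable variables with average $\bar X$, and let primes denote independent copies. Symmetrization, Jensen's inequality and Khintchine's inequality give

$$
2E|\bar X|\ge E|\bar X-\bar X'|\ge\frac1mE\Big|\sum_j\epsilon_j\Big|\ E|X_1-X_1'|\ge\frac{E|X_1-EX_1|}{\sqrt{2m}} .
$$

Together with $E|\bar X|\ge|EX_1|$, this yields $E|X_1|\le4\sqrt m\,E|\bar X|$. Apply it to the local errors at each input, integrate, and use Proposition 1(c). We obtain

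$$e(n,m)\ge\frac{c_0}{4\sqrt m}\,e(n,1).\tag{16}$$

Next, $e(n,1)>0$ for every $n$. Given the inputs, each label vector has probability at least $c_0^n$. Reversing all labels reverses the sign of $\widehat f_\lambda$, and $|\widehat f_\lambda-f_0|+|\widehat f_\lambda+f_0|\ge2$. Hence $e(n,1)\ge2c_0^{n+1}$.

Corollary 2 gives $e(n,1)\le n^{-\beta+o(1)}$ with $\beta=\frac12+\frac{1-p}{2s}$. Suppose that $e(n,1)/e(nm,1)\le m^b$ for some $b<\beta$ and all $n\ge n_0$. Iterating gives $e(n_0m^k,1)\ge e(n_0,1)m^{-kb}$ for all $k$, a contradiction. Thus

$$\limsup_{n\to\infty}\frac{e(n,1)}{e(nm,1)}\ge m^\beta,$$

and (16) completes the proof. □
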